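# The Optimal Accuracy of Heterogeneous Distributed Average Tracking Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately heterogeneous agents with limited actuation can track the average of their reference inputs when they do not communicate and sense relative positions with an error of at most $\varepsilon$. The agents are integrator chains of arbitrary orders and uncertain Euler–Lagrange systems. Over all time-invariant algorithms that need no initialization, the optimal steady-state error is of order $\varepsilon^{n/(2n-1)}$, where $n$ is a bottleneck order determined by the placement of the agents in the graph. For $n\ge2$, the exact asymptotic constant is obtained on every connected graph. For single-integrator, double-integrator and Euler–Lagrange agents, the error is of order $\varepsilon$ exactly when the edges touching single integrators connect the team. Otherwise it is asymptotic to $\frac32(L_1\sigma\varepsilon)^{2/3}$, where $L_1$ bounds the reference velocities and $\sigma$ is an explicit graph quantity. First, a lower bound is proved for all algorithms. Then, an estimator based algorithm is shown to attain it. An example illustrates the effect of placement.

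## I. Introduction

In distributed average tracking, each agent holds one time-varying signal and all agents must follow the mean of these signals. The problem arises in distributed estimation, optimization and formation control [1]. Linear algorithms give a bounded error for general inputs [2], [3]. Nonsmooth algorithms remove this error for inputs with bounded derivatives [4]. A high-order algorithm that tolerates initialization errors is given in [5], where neighbors exchange one scalar.

For physical agents, it is desirable to replace communication with sensing. In [6], an algorithm for double integrators is proposed that senses relative positions and needs neither communication nor initialization. Rahili and Ren [7] pose the problem for a team of single-integrator, double-integrator and Euler–Lagrange agents. They propose a sensing based algorithm for bounded references, and an estimator based algorithm that uses communication to relax this restriction. The latter direction is continued in [8].

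However, the measurements in [6], [7] are exact. This matters because the relative positions, which are the agents' only source of information about each other, vanish when tracking succeeds. Robustness has been studied for particular communication based protocols, under delays in [9], [10] and under noise on a leader's signal in [11]. Lower bounds for all algorithms are known for open systems, where the difficulty comes from arrivals and departures [12]. We know of no result that gives the best accuracy attainable by sensing, or its dependence on the agents' dynamics.

In this paper, that accuracy is determined. The obstruction is timing. Adding moving references requires the agents to agree on when each value was taken. A neighbor moving at speed $v$ reveals its timing only to within $\varepsilon/v$. An agent of order two or more with a bounded input cannot move quickly unless it leaves the target. Balancing these two errors gives the exponent $n/(2n-1)$ and the exact constant. The matching algorithm allows unbounded references and works whenever the actuator limits exceed the corresponding reference bounds. Moreover, unlimited noiseless communication does not improve the leading term for $n\ge2$ if its delays are uncertain.

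Several ideas are taken from other fields. Shifting executions in time is the standard lower bound technique for clock synchronization [13], [14], where the timing uncertainty of each link is given. Here that uncertainty depends on the motion chosen by the controller. Sending messages through motion is studied in [15]–[17]. Estimating by the midpoint of all consistent values is standard in optimal recovery [18].

## II. Notations and Preliminaries

For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm. For functions, $\|\cdot\|$ is the essential supremum, and upper limits ignore null sets. The function $\mathrm{sat}_a$ clips its argument to $[-a,a]$. The sensing graph $G=(\mathcal I,E)$ is undirected, with $\mathcal I=\{1,\dots,N\}$ and $N\ge2$.

Let $\ell_{ij}\in[0,\infty]$ be edge lengths such that the edges of finite length connect all nodes. Define the *spread*

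$$
\sigma(\ell)=\max\Big\{\frac1N\sum_k\xi_kf_k:\ |f_i-f_j|\le\ell_{ij}\text{ on }E,\ \ |\xi_k|\le1,\ \ \sum_k\xi_k=0\Big\}.\tag{1}
$$

For fixed $f$, the maximum over $\xi$ is $\frac1N\sum_k|f_k-\mu|$, where $\mu$ is a median of $f$. Thus (1) is a first-moment version of the spread constant of [19].

The spread is monotone and positively homogeneous in $\ell$. It is positive unless the edges of length zero connect all nodes. It is also upper semicontinuous: along a convergent sequence of lengths, maximizers normalized by $f_1=0$ are bounded, and their limit points are feasible for the limit.

**Lemma 2.1** ([20], [21]). Let $K_1=1$ and, for $k\ge2$,

$$
K_k=\Phi_{k-1}\Phi_k^{-1+1/k},\qquad \Phi_k=\frac4\pi\sum_{j\ge0}\Big(\frac{(-1)^j}{2j+1}\Big)^{k+1},
$$

so that $K_2=\sqrt2$. Let $g$ be a scalar function with $g^{(k-1)}$ locally absolutely continuous.

(a) On $\mathbb R$, $\|\dot g\|\le K_k\|g\|^{1-1/k}\|g^{(k)}\|^{1/k}$. There is a periodic function, the Euler spline, with $\|g\|=\|g^{(k)}\|=1$ whose derivative takes both values $\pm K_k$.

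(b) On an interval of length $1/2$, for $1\le l<k$ and a constant $C_k$,
$$\|g^{(l)}\|\le C_k\big(\|g\|+\|g\|^{1-l/k}\|g^{(k)}\|^{l/k}\big).$$

The inequality in (a) also holds on $[0,\infty)$ with each norm replaced by the upper limit at infinity. For $k=1$ this is trivial. For $k\ge2$, by (b) and the Arzelà–Ascoli theorem, any translates $g(t_a+\cdot)$ with $t_a\to\infty$ have a subsequence converging locally in $C^{k-1}$, and (a) applies to the limit.

**Lemma 2.2** ([22]). For every $k\ge1$ and $a>0$, there is a locally Lipschitz function $\Gamma$ with $|\Gamma|\le a$ such that the origin of $e^{(k)}=\Gamma(e,\dots,e^{(k-1)})$ is globally asymptotically stable.

**Lemma 2.3.** Let $0<\eta<1/5$ and $m\ge1$.

(a) There is $\phi\in C_c^\infty(0,1)$ with $\int\phi=1$, $\int|\phi|\le1+\eta$, and $\int t^l\phi=0$ for $1\le l\le m$.

(b) For $k\ge2$, there is $\psi_k\in C_c^\infty(0,\infty)$ with $\|\psi_k\|\le1$ and $\|\psi_k^{(k)}\|\le1-3\eta$ whose derivative takes both values $\pm(1-3\eta)K_k$.

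*Proof:* (a) Since the monomials are linearly independent, there are $\phi_l\in C_c^\infty(0,1)$ with $\int t^j\phi_l$ equal to one for $j=l$ and zero otherwise, where $0\le j,l\le m$. Let $\beta$ be a smooth probability density supported in $(0,\mu)$. For small $\mu$, take $\phi=\beta-\sum_{l=1}^m(\int t^l\beta)\phi_l$.

(b) Evaluate the Euler spline at $(1-2\eta)t$. Its $k$th derivative is then bounded by $(1-2\eta)^2<1-3\eta$, and its first derivative reaches $\pm(1-2\eta)K_k$. Mollify it slightly and multiply it by a sufficiently slowly varying cutoff. ∎

## III. Problem Statement

Agent $i$ has position $x_i\in\mathbb R^d$ and order $n_i$. It is either an integrator chain,

$$
x_i^{(n_i)}=u_i,\tag{2}
$$

or a smooth Euler–Lagrange system, for which $n_i=2$,

$$
M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i+g_i(x_i)=u_i.\tag{3}
$$

For (3), only the following standard properties and their positive constants are known.

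- (P1) $k_{\underline M}I\le M_i\le k_{\overline M}I$, $\|C_i(x,\dot x)\|_2\le k_C\|\dot x\|_2$, and $\|g_i\|_2\le k_g$.
- (P2) $\dot M_i-2C_i$ is skew symmetric.

Each agent has a reference input $r_i$ and a limit $U_i$ on $x_i^{(n_i)}$. Let $m=\max_in_i$ and $\bar r=\frac1N\sum_ir_i$.

**Assumption 1.** The sensing graph is connected.

**Assumption 2.** The admissible references are all $C^{m+1}$ signals with $|r_i^{(k)}|\le L_k$ for $1\le k\le m+1$. The constants $L_k$ are positive, and $L_{n_i}<U_i$ for every $i$.

No bound is imposed on the references themselves or on their differences. Agent $i$ knows its own physical state and $r_i,\dots,r_i^{(m)}$. For each neighbor $j$, it receives a measurable signal $y_{ij}$ with

$$
|y_{ij}(t)-(x_j(t)-x_i(t))|\le\varepsilon.\tag{4}
$$

An *algorithm* assigns a causal controller to each agent. The controllers may be nonlinear, discontinuous or hybrid, and may have any state space. Their design may use $\varepsilon$, $G$ and all the constants above.

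A *history* of agent $i$ is a triple $(r_i,(y_{ij})_j,x_i)$ on $[0,\infty)$ that the agent and its controller can produce from some initial state. An *$\varepsilon$-run* consists of one history per agent, with admissible references, such that (4) holds. Two properties are required of an algorithm.

- (A1) If a history is shifted by $t\mapsto t+\Delta$ with $\Delta\ge0$, the result is again a history.
- (A2) For all admissible references and every $\varepsilon'>0$, an $\varepsilon'$-run exists.

Property (A1) is time invariance. It allows local clocks and timers, as controller states with arbitrary initial values. Property (A2) only asks that the closed loop have solutions.

An algorithm has *accuracy* $\delta$ if every $\varepsilon$-run satisfies

$$
\limsup_{t\to\infty}|x_i-\bar r|\le\delta,\qquad\limsup_{t\to\infty}|x_i^{(n_i)}|\le U_i,\qquad i\in\mathcal I.\tag{5}
$$

All initial states are included, so (5) contains the usual requirement of robustness to initialization. Let $\delta^*(\varepsilon)$ be the infimum of the accuracies of all algorithms.

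The *bottleneck order* $n$ is the least integer such that the edges having an endpoint of order at most $n$ connect all agents. Define

$$
\ell_i=\begin{cases}0,&n_i<n,\\U_i^{-1/n},&n_i=n,\\\infty,&n_i>n,\end{cases}\qquad\ell_{ij}=\min\{\ell_i,\ell_j\},\qquad\sigma=\sigma(\ell).\tag{6}
$$

The choice of $n$ gives $0<\sigma<\infty$. Finally, let

$$
v_i(A)=K_{n_i}U_i^{1/n_i}A^{1-1/n_i},\qquad\delta_0(\varepsilon)=\inf_{A>0}\Big\{A+\frac{L_1\sigma\varepsilon}{K_nA^{1-1/n}}\Big\}.\tag{7}
$$

**Theorem 3.1.** Let Assumptions 1 and 2 hold, and let $\varepsilon\to0$. If $n=1$, then $\delta^*(\varepsilon)=\Theta(\varepsilon)$. If $n\ge2$, then

$$
\delta^*(\varepsilon)=(1+o(1))\,\delta_0(\varepsilon),\qquad\delta_0(\varepsilon)=\frac{2n-1}{n-1}\left(\frac{(n-1)L_1\sigma\varepsilon}{nK_n}\right)^{\frac n{2n-1}}.\tag{8}
$$

**Corollary 3.2.** Consider a team of single-integrator, double-integrator and Euler–Lagrange agents. If the edges touching single integrators connect all agents, then $\delta^*(\varepsilon)=\Theta(\varepsilon)$. Otherwise,

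$$
\delta^*(\varepsilon)=(1+o(1))\,\tfrac32\,(L_1\sigma\varepsilon)^{2/3}.
$$

The formula for $\delta_0$ follows by minimizing (7). The rest of Theorem 3.1 follows from Theorems 3.3 and 3.4 below.

### A. A Lower Bound for All Algorithms Using Neighbors' Positions

In this subsection, the agents' histories are shifted by different amounts. The sensors cannot detect the shifts, but the average of the references changes.

**Theorem 3.3.** Under Assumptions 1 and 2, there is $A_1\in(0,\infty]$, independent of $\varepsilon$, such that $\delta^*(\varepsilon)\ge\min\{\delta_0(\varepsilon),A_1\}$ for every $\varepsilon>0$. If $m=n$, then $A_1=\infty$.

*Proof:* Let $(\xi,f)$ attain the maximum (1) for the lengths (6), and consider an edge $(i,j)$. If $n_j<n$, then $f_i=f_j$. If $n_j=n$, then $|f_i-f_j|\le U_j^{-1/n}$. If $n_j>n$, then $v_j(A)=o(A^{1-1/n})$ as $A\to0$. Hence there is $A_1>0$, infinite when $m=n$, such that

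$$
|f_i-f_j|\,v_j(A)\le K_nA^{1-1/n},\qquad 0<A<A_1,\tag{9}
$$

for both orientations of every edge.

Suppose that an algorithm has accuracy $\delta<A_1$, and fix $\eta\in(0,1/2)$. The references $r_k(t)=L_1\xi_kt\,\mathbf 1_d$ are admissible and have average zero. By (A2), there is an $\eta\varepsilon$-run with these references. In this run, let

$$
A_0=\max_i\limsup_{t\to\infty}|x_i(t)|\le\delta.
$$

Take $A\in(A_0,A_1)$. By (5) and Lemma 2.1, there is $t_1\ge0$ such that $|\dot x_j|\le(1+\eta)v_j(A)$ for all $j$ and almost all $t\ge t_1$. Define

$$
\kappa=\frac{(1-2\eta)\varepsilon}{K_nA^{1-1/n}},\qquad\Delta_k=t_0\pm\kappa f_k,
$$

where the sign is the same for all $k$, and $t_0$ is so large that every $\Delta_k\ge t_1$.

Shift the history of agent $k$ by $\Delta_k$. By (A1), this gives a history of agent $k$. Using (9), the sensing errors of the shifted histories satisfy

$$
\begin{aligned}
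|y_{ij}(t+\Delta_i)-x_j(t+\Delta_j)+x_i(t+\Delta_i)|
&\le\eta\varepsilon+|x_j(t+\Delta_i)-x_j(t+\Delta_j)|\\
&\le\eta\varepsilon+(1+\eta)(1-2\eta)\varepsilon\le\varepsilon.
\end{aligned}
$$

Thus the shifted histories form an $\varepsilon$-run. The average of its references is

$$
\frac{L_1}N\sum_k\xi_k(t+t_0\pm\kappa f_k)\mathbf 1_d=\pm L_1\sigma\kappa\,\mathbf 1_d.
$$

Some coordinate of some $x_i$ has $A_0$ or $-A_0$ as a limit point, and shifting preserves limit points. Choosing the opposite sign for the average gives

$$
\delta\ge A_0+L_1\sigma\kappa\ge(1-2\eta)\delta_0(\varepsilon)-(A-A_0).
$$

Let $A\downarrow A_0$ and then $\eta\to0$. ∎

**Remark 1.** Bounding the references, as in [6], [7], does not improve the exponent. Repeat the proof with $r_k=a\xi_k\sin(t)\mathbf 1_d$ for a small constant $a>0$. Each coordinate of the shifted average is $\pm a\sigma\kappa\cos(t+t_0)+O(\kappa^2)$, so $2\delta\ge a\sigma\kappa-O(\kappa^2)$. For small $\delta$, this holds for every $\kappa$ up to a constant multiple of $\varepsilon/\delta^{1-1/n}$. Hence $\delta=\Omega(\varepsilon^{n/(2n-1)})$.

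### B. Estimator Based Distributed Average Tracking with Optimal Accuracy

In this subsection, each agent follows its estimate of the average and adds two small motions. *Pulses* of size $O(\varepsilon)$ carry data. *Probes* of size $A$ make the agent fast enough for its neighbors to time it. One copy of the construction is used for each coordinate, so all signals are scalar except in (13).

Fix $\eta\in(0,1/5)$ with $L_{n_i}<(1-4\eta)U_i$ for all $i$. Let $A$ be the minimizer in (7) if $n\ge2$, and let $A=\varepsilon$ if $n=1$. In both cases $A=\Theta(\varepsilon^{n/(2n-1)})$. Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/4,3/4]$. Write $v_i=v_i(A)$ and set

$$
S=A^{\frac1{m+1/2}},\quad B=2^{m+3},\quad\lambda_i=\Big(\frac A{U_i}\Big)^{1/n_i},\quad\tau_i=\Big(\frac{2B\varepsilon\|\chi^{(n_i)}\|}{\eta U_i}\Big)^{1/n_i}.
$$

Then

$$
S^{m+1}=o(A),\qquad A=o(S^m),\qquad\lambda_i=o(S),\qquad\tau_i=o(S).\tag{10}
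$$

Agent $i$ has a clock state $\gamma_i(t)=t+\theta_i$ with arbitrary offset $\theta_i$. It also stores a finite stretch of its past signals, with arbitrary bounded measurable initial contents. If a rule below cannot be applied during the transient, the variable concerned keeps its value.

**Filter.** With $\phi$ from Lemma 2.3, let $(Fg)(t)=\int\phi(s)g(t-Ss)\,ds$. Let $\Gamma_i[e]=\Gamma(e,\dots,e^{(n_i-1)})$ be the feedback of Lemma 2.2 with bound $\eta U_i$. From the estimate $\hat r_i$ defined in (15) below, agent $i$ forms the command $c_i$ by

$$
\begin{aligned}
b_i&=F\hat r_i,&z_i^{(n_i)}&=\mathrm{sat}_{(1-4\eta)U_i}\big(b_i^{(n_i)}\big)+\Gamma_i[z_i-b_i],\\
p_i&=Fz_i,&c_i&=p_i+q_i+\pi_i.
\end{aligned}\tag{11}
$$

The signal $q_i$ consists of the probes. Agent $i$ is a *probing agent* if $n\ge2$ and $n_i\ge2$. For the other agents, $q_i=0$. At each time $t_0$ when its clock is an integer, a probing agent checks whether $|\dot p_i|\le v_i$ throughout $[t_0-1/2,t_0]$. If so, it launches the probe $A\psi_{n_i}((t-t_0)/\lambda_i)$.

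The signal $\pi_i$ consists of the pulses. Once every $(2m+6)\tau_i$ time units, agent $i$ sends a bit. A bit sent at time $s$ is the pulse $\pm2B\varepsilon\chi((t-s)/\tau_i)$, with the sign giving its value.

**Controller.** Agents with dynamics (2) use

$$
u_i=\mathrm{sat}_{(1-\eta)U_i}\big(c_i^{(n_i)}\big)+\Gamma_i[x_i-c_i].\tag{12}
$$

Agents with dynamics (3) use a standard sliding mode law [23], understood in the Filippov sense:

$$
\begin{aligned}
\nu_i&=\dot c_i-(x_i-c_i),\qquad s_i=\dot x_i-\nu_i,\\
u_i&=-\big(k_{\overline M}\|\dot\nu_i\|_2+k_C\|\dot x_i\|_2\|\nu_i\|_2+k_g+1\big)\frac{s_i}{\|s_i\|_2}.
\end{aligned}\tag{13}
$$

**Signaling.** Agent $i$ forms $\tilde x_{ij}=x_i+y_{ij}$, which is within $\varepsilon$ of $x_j$. Every $\tau_j/2$ time units, it samples the $(n_j+1)$th backward difference $D_{ij}$ of $\tilde x_{ij}$ with step $\tau_j$. It registers a bit if $|D_{ij}|>B\varepsilon$ and no earlier sample in the last $(m+3)\tau_j$ time units exceeded this threshold. The bit is the sign of $D_{ij}$.

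Bits are grouped into packets of fixed length. A packet starts with 110, and each data bit is followed by 0. Hence 11 occurs only at the start of a packet.

Every transmitted number is rounded toward zero to a multiple of $\varepsilon^2$. A sequence of numbers, one per packet, is sent with one of the following codes.

- The code of order $0$ sends the number itself, clipped to $[-1/\varepsilon,1/\varepsilon]$.
- The code of order $l\ge1$ sends the increments with the code of order $l-1$, together with one symbol from $\{0,1,\#\}$. The sender has a finite queue of bits. If the queue is nonempty, its next bit is removed and sent. Otherwise $\#$ is sent, and the queue is loaded with the signed binary expansion of the current number divided by $\varepsilon^2$.

For $l\ge1$, the receiver adds each increment to its current value. At each $\#$, it resets this value to the number spelled out since the previous $\#$, plus the increments received since then.

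Let $t_a$ be the start of packet $a$ of agent $j$. Packet $a+1$ contains the following data.

1. The rounded values $T$ of $\gamma_j(t_a)$ and $X$ of $x_j(t_a)$, sent with the codes of orders $1$ and $n_j$.
2. A number $\rho$, sent with the code of order $0$. If $n_j\ge2$ and $\dot x_j$ has constant sign on $[t_a-\tau_j,t_a+\tau_j]$, then $\rho$ has that sign, and $|\rho|$ is the rounded minimum of $\min\{1,|\dot x_j|\}$ on this interval. Otherwise $\rho=0$.
3. A copy of the *record* of every agent, sent with codes of order $1$. Agent $j$ sends its own current record. For $k\ne j$, it forwards the last copy received from its next neighbor on a fixed shortest path to $k$.

Records are defined next and have a fixed number of entries. A packet of agent $j$ therefore has duration $h_j=O(\tau_j\log(1/\varepsilon))$, with $h_j\ge8\tau_j$. Let $H=3N\max_jh_j$. Then $H^{m+1}=o(\varepsilon)$. For probing agents, $h_j=o(\lambda_j)$.

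**Estimator.** Let $t_a'$ be the time at which agent $i$ registers the first bit of packet $a$ of agent $j$. After receiving packet $a+1$, it computes

$$
\hat t=\inf\{t\in[t_a'-\tau_j,t_a']:\ \rho\,(\tilde x_{ij}(t)-X)\ge0\},
$$

with $\hat t=t_a'$ if the set is empty. It then forms an offset estimate and a width,

$$
\hat\theta_{ij}=T-\gamma_i(\hat t),\qquad w_{ij}=\min\Big\{\tau_j,\frac{\varepsilon+\varepsilon^2}{|\rho|}\Big\}+3\varepsilon^2.\tag{14}
$$

Among the pairs (14) formed in the last three time units, it keeps one of smallest width. The record of agent $i$ consists of $\gamma_i,r_i,\dots,r_i^{(m)}$ and the kept pair for each neighbor.

From its copy of record $k$, agent $i$ builds the Taylor polynomial $R_k$ of degree $m$ of $r_k$, as a function of agent $k$'s clock. From its copies of the pairs, it builds the polytope

$$
\mathcal P_i=\{\vartheta\in\mathbb R^N:\ \vartheta_i=0,\ |\vartheta_l-\vartheta_k-\hat\theta_{kl}|\le w_{kl}\text{ for all ordered edges }(k,l)\}.
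$$

Its estimate is

$$
\hat r_i(t)=\frac12\Big(\max_{\mathcal P_i}Q+\min_{\mathcal P_i}Q\Big),\qquad Q(\vartheta)=\frac1N\sum_kR_k(\gamma_i(t)+\vartheta_k).\tag{15}
$$

**Theorem 3.4.** Let Assumptions 1 and 2 hold. For fixed $\eta$ and $\varepsilon\to0$, algorithm (11)–(15) has accuracy $O(\varepsilon)$ if $n=1$. If $n\ge2$, it has accuracy

$$
\Big(\frac{(1+\eta)^2}{1-5\eta}+o(1)\Big)\delta_0(\varepsilon).
$$

The integrator agents satisfy $|u_i|\le U_i$ at all times.

*Proof:* Time does not appear explicitly in the algorithm, so (A1) holds. The kernel $\phi$ vanishes near zero, and bits and probes are decided at isolated instants from past data. Hence the closed loop can be solved in steps, which gives (A2). The input bound follows from (12).

Throughout, $\varepsilon$ is sufficiently small. *Eventually* means after a time that may depend on the run. The $O$ and $o$ terms are uniform over all runs.

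**Controller:** We first establish three properties that hold whatever the estimates and transmitted bits are:

(i) Eventually $|c_i^{(n_i)}|\le(1-\eta)U_i$.

(ii) The error $x_i-c_i$ and its first $n_i-1$ derivatives tend to zero, and the second condition in (5) holds.

(iii) For a probing agent, every sufficiently late interval of length $2$ contains an interval of length $3h_i$ on which $|\dot x_i|\ge(1-4\eta)v_i$.

Drop the index $i$ and write $k=n_i$. By (11), $|z^{(k)}|\le(1-3\eta)U$. Therefore, eventually,

$$
|p^{(k)}|\le(1-2\eta)U,\qquad p^{(k+1)}=O(1/S).\tag{16}
$$

Also $|\pi^{(k)}|\le\eta U$. This proves (i) at times when no probe is active.

Consider a probing agent and a late time $t_0$ at which its clock is an integer. Let $P$ be the maximum of $|\dot p|$ on $J=[t_0-1/2,t_0]$, and let $P'=\max\{P,v\}$. Since $v=K_kU\lambda^{k-1}$, (10) gives $\lambda^k=o(vS)$. Apply Lemma 2.1(b) to $\dot p$ and use (16). On $J$ we obtain

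$$
p^{(l+1)}=O\big(P'(1+(vS)^{-l/k})\big)=o(P'\lambda^{-l}),\qquad1\le l<k.\tag{17}
$$

Moreover, $p^{(k+1)}=o(v\lambda^{-k})$ at all late times.

Suppose that $P>v$, so that no probe is launched. Probes last $O(\lambda)$, so none is active in $J$. By (17) and $h=o(\lambda)$, we have $|\dot p|\ge(1-o(1))v$ on a subinterval of $J$ of length $3h$ containing a maximizer.

Suppose instead that $P\le v$. By Taylor's formula at $t_0$, throughout the probe we have

$$
\ddot p=o(v/\lambda),\qquad p^{(k)}=o(v\lambda^{1-k})=o(1).
$$

Since $|q^{(k)}|\le(1-3\eta)U$, this completes the proof of (i). It also gives $\dot p=\dot p(t_0)+o(v)$ during the probe. At some instant, $\dot q$ has magnitude $(1-3\eta)v$ and $\dot q\,\dot p(t_0)\ge0$. Since $\ddot q=O(v/\lambda)$, we have $|\dot p+\dot q|\ge(1-3\eta-o(1))v$ on an interval of length $3h$ around that instant.

By (i), the saturation in (12) is eventually inactive, and Lemma 2.2 gives (ii) for integrator agents. For an Euler–Lagrange agent, let $V=\frac12s_i^TM_is_i$. Properties (P1) and (P2) give

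$$
\dot V=s_i^T(u_i-M_i\dot\nu_i-C_i\nu_i-g_i)\le-\|s_i\|_2.
$$

Hence $s_i=0$ after a finite time. Thereafter $e=x_i-c_i$ satisfies $\dot e=-e$, so $e,\dot e,\ddot e\to0$. This proves (ii).

Finally, for probing agents, $\dot\pi=O(\varepsilon^{1-1/k})=o(v)$ and $\dot x-\dot c\to0$. The two cases above now give (iii).

**Signaling:** By (ii), sensing and tracking errors eventually contribute at most $2^{m+2}\varepsilon$ to $D_{ij}$. By (16), the contribution of $p_j$ is $O(\tau_j^{n_j+1}/S)=o(\varepsilon)$. For a probing agent, the contribution of $q_j$ is $O(\tau_j^{n_j+1}/\lambda_j)=o(\varepsilon)$. Thus everything except the pulses contributes less than $B\varepsilon$.

A pulse sent at time $s$ affects $D_{ij}$ only during $[s,s+(m+2)\tau_j]$. Successive such intervals are separated by $(m+4)\tau_j$. On $[s,s+\tau_j]$, the contribution is the pulse itself. Some sample falls where this pulse has magnitude $2B\varepsilon$, and every threshold crossing in $[s,s+\tau_j]$ has its sign. Therefore each late bit is registered exactly once, correctly, and within $\tau_j$ of its start.

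Next, a code of order $l$ is eventually decoded correctly if the $l$th differences of the sequence are eventually bounded by $1/\varepsilon$. This is clear for $l=0$. For $l\ge1$, the increments are eventually correct by induction. The queue is always finite, so $\#$ occurs infinitely often. After two further occurrences, the receiver's value is correct and remains so.

This applies to $\rho$ and $T$. It applies to $X$ because, by (ii), the $n_j$th differences of $X$ are eventually $O(h_j^{n_j}+\varepsilon^2)$.

**Timing:** The interval $[t_a'-\tau_j,t_a']$ contains $t_a$ and lies in $[t_a-\tau_j,t_a+\tau_j]$. Hence $|\hat t-t_a|\le\tau_j$.

If $\rho\ne0$, let $\omega=(\varepsilon+\varepsilon^2)/|\rho|$. Within the first interval, $\rho(\tilde x_{ij}(t)-X)$ is negative for $t<t_a-\omega$ and nonnegative for $t\ge t_a+\omega$. Hence also $|\hat t-t_a|\le\omega$. The term $3\varepsilon^2$ in (14) covers the rounding of $T$, $\hat\theta_{ij}$ and $w_{ij}$. Consequently, every late pair and its rounded copy satisfy

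$$
|\hat\theta_{ij}-(\theta_j-\theta_i)|\le w_{ij}\le2\tau_j.\tag{18}
$$

If $j$ is a probing agent, apply (iii) to $[t-5/2,t-1/2]$. The resulting interval contains some $[t_a-\tau_j,t_a+\tau_j]$. Thus a pair with $|\rho|\ge(1-4\eta)v_j-\varepsilon^2$ was formed during $[t-3,t]$. The kept pairs therefore eventually satisfy

$$
w_{ij}\le w_j^*:=\begin{cases}\varepsilon/((1-5\eta)v_j),&j\text{ a probing agent},\\2\tau_j,&\text{otherwise}.\end{cases}\tag{19}
$$

**Estimator:** By Assumption 2 and (18), each record eventually changes by $O(1)$ between any two times at most one unit apart. We now use induction along the fixed shortest paths. Correct copies of a record that are at most $H$ old have $O(1)$ increments from packet to packet, so the next agent eventually decodes them. Each hop adds at most $3\max_jh_j$ to their age. Eventually, then, every agent holds a correct rounded copy of every record, of age at most $H$. Taylor's formula gives

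$$
R_k(t'+\theta_k)=r_k(t')+O(H^{m+1}+\varepsilon^2)=r_k(t')+o(\varepsilon),\qquad|t'-t|\le H.\tag{20}
$$

Fix agent $i$ and a late time $t$. For the pairs it holds, let $\bar w_{kl}=\min\{w_{kl},w_{lk}\}$, and let $W$ be the diameter of $G$ with these edge lengths. By (19), $w_j^*=O(A)$ whenever $n_j\le n$. The definition of $n$ gives $W=O(A)$. Also $2W\le H$ by (18).

By (18), the true offsets $\vartheta_k^0=\theta_k-\theta_i$ belong to $\mathcal P_i$, and every $\vartheta\in\mathcal P_i$ satisfies $|\vartheta-\vartheta^0|\le2W$. Using (20),

$$
Q(\vartheta)=\bar r(t)+\frac1N\sum_k\dot r_k(t)(\vartheta_k-\vartheta_k^0)+o(A).
$$

In particular, $Q(\vartheta^0)=\bar r(t)+o(A)$. The error of the midpoint (15) is therefore at most half the range of $Q$, plus $o(A)$.

For $\vartheta,\vartheta'\in\mathcal P_i$, the vector $f=(\vartheta-\vartheta')/2$ satisfies $f_i=0$ and $|f_k-f_l|\le\bar w_{kl}$ on every edge. If $\mu$ is a median of $f$, then $|\mu|\le W$ and

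$$
\frac1N\sum_k\dot r_kf_k=\frac1N\sum_k\dot r_k(f_k-\mu)+\mu\,\dot{\bar r}.
$$

It follows that

$$
|\hat r_i(t)-\bar r(t)|\le L_1\sigma(\bar w)+|\dot{\bar r}(t)|\,W+o(A).\tag{21}
$$

Since $\sigma(\bar w)\le W$, we eventually have $\hat r_i-\bar r=O(A)$.

**Filter:** The moment conditions on $\phi$ give $(F\bar r-\bar r)^{(l)}=O(S^{m+1-l})$ for $0\le l\le m$. Together with (10), this eventually yields

$$
b_i^{(l)}-\bar r^{(l)}=O(AS^{-l}+S^{m+1-l})=o(1),\qquad1\le l\le m.\tag{22}
$$

Since $L_{n_i}<(1-4\eta)U_i$, the saturation in (11) becomes inactive. Lemma 2.2 then gives $z_i-b_i\to0$. Hence $p_i-F^2\hat r_i$ tends to zero with all its derivatives. Using (ii), $|q_i|\le A$ and $|\pi_i|\le2B\varepsilon$, we obtain

$$
\limsup_{t\to\infty}|x_i-\bar r|\le A+2B\varepsilon+(1+\eta)^2\limsup_{t\to\infty}|\hat r_i-\bar r|+o(A).\tag{23}
$$

For $n=1$ the right side is $O(\varepsilon)$, which proves that case.

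**The constant:** Let $n\ge2$ and $\kappa_0=\varepsilon/(K_nA^{1-1/n})$. Then $\kappa_0=\Theta(A)$ and $\delta_0=A+L_1\sigma\kappa_0$. For a probing agent,

$$
(1-5\eta)\frac{w_j^*}{\kappa_0}=\frac{K_n}{K_{n_j}}\,U_j^{-1/n_j}A^{1/n_j-1/n}\longrightarrow\ell_j.
$$

For a single integrator, $w_j^*/\kappa_0=O(\varepsilon/A)\to0=\ell_j$. Monotonicity, homogeneity and upper semicontinuity of the spread give

$$
\sigma(\bar w)\le(1+o(1))\frac{\sigma\kappa_0}{1-5\eta}.\tag{24}
$$

It remains to show that $|\dot{\bar r}(t)|W=o(A)$ in (21). Let $\beta=1/\log(1/\varepsilon)$. If $|\dot{\bar r}(t)|\le\beta$, the claim follows from $W=O(A)$.

Suppose that $|\dot{\bar r}(t)|>\beta$. The Filter part and (ii) show that every agent with $n_j\ge2$ eventually satisfies

$$
\dot x_j-\dot{\bar r}=O(A/S+S^m+v_j)=o(\beta).
$$

Since $L_2H=o(\beta)$, each such agent has $|\dot x_j|\ge\beta/2$ throughout $[t-2H,t]$. A record held at time $t$ was taken at some $t'\in[t-H,t]$. The most recent pair for neighbor $j$ at time $t'$ refers to an interval within $[t'-4h_j,t']\subset[t-2H,t]$. Its width is therefore $O(\varepsilon/\beta)$, and the kept pair is no wider. For single integrators, the width is always $O(\varepsilon)$. Hence $W=O(\varepsilon/\beta)=o(A)$, which proves the claim.

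Substituting (24) into (21) and (23), and using $\varepsilon=o(A)$, gives

$$
\limsup_{t\to\infty}|x_i-\bar r|\le A+\frac{(1+\eta)^2}{1-5\eta}L_1\sigma\kappa_0+o(A).
$$

This is at most the stated bound. ∎

Since $\eta$ can be arbitrarily small, Theorems 3.3 and 3.4 prove (8). For $n=1$, they give $L_1\sigma\varepsilon\le\delta^*(\varepsilon)=O(\varepsilon)$ for small $\varepsilon$. This completes the proof of Theorem 3.1.

**Remark 2.** Theorem 3.1 remains true if neighbors may also exchange arbitrary noiseless messages with unknown constant delays in $[0,\bar d]$, where $\bar d>0$ is fixed and the two directions may differ. In the proof of Theorem 3.3, include the messages in the histories and start with all delays equal to $\bar d/2$. After shifting, the delay from $j$ to $i$ is $\bar d/2+\Delta_j-\Delta_i$. This is admissible if $\kappa$ is capped at $\bar d/(4|f|)$. Hence $\delta^*\ge\min\{\delta_0,A_1,L_1\sigma\bar d/(4|f|)\}$, and the right side equals $\delta_0$ for small $\varepsilon$.

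**Remark 3.** A common clock, which (A1) excludes, does change the answer. If all $\theta_i$ are equal, take $A=\varepsilon$ and $\mathcal P_i=\{0\}$, and use no probes. The proof for $n=1$ then gives accuracy $O(\varepsilon)$ on every connected network, still without communication. Thus the worse exponent for $n\ge2$ is caused entirely by timing.

**Remark 4.** The algorithm uses the graph and the noise bound, and its clocks run at the correct rate. Its optimality is asymptotic in $\varepsilon$ for a fixed network. Euler–Lagrange agents meet their acceleration limits after the transient, at which point their torques are bounded by (13). The exact constant for $n=1$ is not determined here.

## IV. Example and Discussion

On a path, summation by parts in (1) gives

$$
\sigma=\frac1N\sum_{k=1}^{N-1}\ell_{k,k+1}\min\{k,N-k\}.
$$

For an even number $N$ of identical double integrators, $\sigma=N/(4\sqrt U)$, so the leading term of the optimal error grows as $N^{2/3}$. On the complete graph, $\sigma=1/(2\sqrt U)$. Adding edges therefore improves the constant but not the exponent.

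Consider six agents on a path, with $L_1=1$ m/s and $\varepsilon=1$ mm. Let every double-integrator or Euler–Lagrange agent have $U_i=1$ m/s². In the following placements $m=n=2$, so Theorem 3.3 applies without any smallness condition on $\varepsilon$.

| Single integrators at | $\sigma$ | No algorithm has an error below |
|---|---|---|
| none | $3/2$ | 19.6 mm |
| 1, 6 | $7/6$ | 16.6 mm |
| 2, 5 | $1/2$ | 9.4 mm |
| 2, 4 | $1/6$ | 4.5 mm |

With single integrators at 2, 4 and 6, we have $n=1$, and the optimal error becomes linear in $\varepsilon$. In general, this happens exactly when the single integrators form a weakly connected dominating set in the sense of [24]. The placement at 2 and 5 shows that it is not enough for every other agent to have a single integrator as a neighbor.

## V. Conclusions

The optimal accuracy of distributed average tracking from noisy relative positions was determined for heterogeneous agents with limited actuation. Its exponent is set by the bottleneck order of the network. Whenever that order is at least two, its exact asymptotic constant is given by Kolmogorov's constant and the spread of the graph. The lower bound holds for every time-invariant algorithm that needs no initialization, even with communication of uncertain delay. It is attained by sensing alone, for unbounded reference inputs and arbitrary initial states.

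## References

[1] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," arXiv:1803.04628.

[2] R. A. Freeman, P. Yang, and K. M. Lynch, "Stability and convergence properties of dynamic average consensus estimators," *Proc. IEEE CDC*, pp. 338–343, 2006.

[3] S. S. Kia, J. Cortés, and S. Martínez, "Dynamic average consensus under limited control authority and privacy requirements," arXiv:1401.6463.

[4] F. Chen, Y. Cao, and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Autom. Control*, vol. 57, pp. 3169–3174, 2012.

[5] R. Aldana-López, R. Aragüés, and C. Sagüés, "REDCHO: Robust exact dynamic consensus of high order," *Automatica*, vol. 141, 110320, 2022.

[6] S. Ghapani, W. Ren, F. Chen, and Y. Song, "Distributed average tracking for double-integrator multi-agent systems with reduced requirement on velocity measurements," arXiv:1507.04780.

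[7] S. Rahili and W. Ren, "Heterogeneous distributed average tracking," arXiv:1612.00936.

[8] S. Ghapani, S. Rahili, and W. Ren, "Distributed average tracking of heterogeneous physical second-order agents with no input signals constraint," arXiv:1703.09377.

[9] H. Moradian and S. S. Kia, "On robustness analysis of a dynamic average consensus algorithm to communication delay," arXiv:1805.07456.

[10] G. Barkai and I.-C. Morărescu, "How network perturbations distort agreement trajectories in LTI multi-agent systems," arXiv:2607.18913.

[11] R. Aldana-López, D. Gómez-Gutiérrez, E. Usai, and H. Haimovich, "Exact leader estimation: A new approach for distributed differentiation," arXiv:2502.09529.

[12] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533.

[13] J. Lundelius and N. Lynch, "An upper and lower bound for clock synchronization," *Information and Control*, vol. 62, pp. 190–204, 1984.

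[14] J. Y. Halpern, N. Megiddo, and A. A. Munshi, "Optimal precision in the presence of uncertainty," *J. Complexity*, vol. 1, pp. 170–196, 1985.

[15] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting robots," arXiv:0902.3549.

[16] J. Baillieul and K. Özcimder, "The control theory of motion-based communication: Problems in teaching robots to dance," arXiv:1109.6037.

[17] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[18] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

[19] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geom. Funct. Anal.*, vol. 8, pp. 411–436, 1998.

[20] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Translations*, no. 4, 1949.

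[21] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[22] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems & Control Letters*, vol. 18, pp. 165–171, 1992.

[23] J.-J. E. Slotine and W. Li, *Applied Nonlinear Control*. Prentice Hall, 1991.

[24] J. E. Dunbar, J. W. Grossman, J. H. Hattingh, S. T. Hedetniemi, and A. A. McRae, "On weakly connected domination in graphs," *Discrete Math.*, vol. 167/168, pp. 261–269, 1997.
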